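# Limits of semi-supervised inference for correctly specified linear extremile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing semi-supervised theory for linear extremile regression obtains a gain from unlabeled data only under misspecification. We show that a gain is also possible when the model is correct, and we prove matching lower bounds. Accuracy is measured at a fixed distribution by the excess length of confidence bounds that are valid over the whole model, given $n$ labeled and $N$ unlabeled observations. For polynomial or smooth spline bases containing the quadratics, and under density and second moment conditions, we determine the optimal length for every design and linear contrast, up to constant factors in the length and in $n+N$. If the covariates have tail index $a>2$ in every direction, the optimal order for a slope is $n^{-1}+\min\{n^{-1/2},(n+N)^{-1/a}\}$. Unlabeled data thus improve the rate from $n^{-1/2}$ to $n^{-1}$, and no further. For such covariates and a regular basis, we find the exact efficiency bound on each side of the threshold $N\asymp n^{a/2}$. With no basis, a first moment bound and finite Fisher information, the optimal order is $n^{-1/2}+(n+N)^{-1/a}$.

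## 1. Introduction

Extremiles (Daouia et al., 2019, 2022) describe a tail by averaging quantiles. The conditional extremile of order $\tau$ is

$$\xi_\tau(x)=\int_0^1q_u(x)J_\tau(u)\,du,$$

where $q_u(x)$ is the conditional $u$-quantile. The weight $J_\tau$ is a bounded probability density. It equals $ru^{r-1}$ with $r=\log(1/2)/\log\tau$ when $\tau\ge1/2$, and $J_{1-\tau}(1-u)$ otherwise.

Following Frumento and Bottai (2016), Jiang, Yu and Wang (2025) assume that $q_u(x)=x^\top\alpha b(u)$ at every level $u$, for a known basis $b$. Then $\xi_\tau(x)=x^\top\beta_\tau$. They construct a supervised and a semi-supervised estimator of $\beta_\tau$, both $\sqrt n$-consistent. When the model is correct, the limit laws in their Theorems 2.2 and 3.2 coincide.

This agrees with a general principle that unlabeled data cannot improve a correctly specified regression (Chakrabortty and Cai, 2018; Song et al., 2024). Xu et al. (2025, Corollary 3.3) prove the principle for general well-specified parameters, provided the marginal and conditional laws vary independently.

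That proviso fails here. A quantile function must increase, so every covariate vector restricts $\alpha$, whether or not it has a label. The restriction itself is familiar (Koenker, 2005), and it has been imposed over convex hulls by Bondell et al. (2010) and Yang and Tokdar (2017). We ask how much information it carries. Compatibility between a marginal law and a predictor is a known source of semi-supervised gains (Balcan and Blum, 2010), and Göpfert et al. (2019) construct classification problems in which it changes the rate. In linear extremile regression the compatibility is already part of the model. To our knowledge, its effect on semi-supervised inference has not been determined.

Our results hold for fixed dimension and fixed $\tau$.

(i) For smooth bounded bases, under density and second moment conditions, we characterize the optimal length of a valid confidence bound by an explicit modulus of the design. One procedure attains it without knowing the design. The rate is $n^{-1/2}$ when $N=O(n)$. It can reach $n^{-1}$ for larger $N$, and it is never faster.

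(ii) For slopes in regular models, we find the exact constant in two regimes. With power-tailed covariates and a normal location–scale basis, enough unlabeled data reduce the variance by a factor that is unbounded as $\tau\to1$.

(iii) We show that a gain in rate persists without a basis. It also occurs for minimax point estimation, over a class of designs that depends on $n$.

Section 2 describes the model and the method. Section 3 gives the large sample results, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. The correctly specified model and its inference method

### 2.1 Data representation

Let $b=(b_1,\dots,b_q)^\top$ consist of linearly independent, integrable, continuously differentiable functions on $(0,1)$. Assume that their span $\mathcal B$ contains the constants. We work with $\gamma=\alpha b\in\mathcal B^p$, and call $\gamma$ *admissible at* $x$ if $u\mapsto x^\top\gamma(u)$ is strictly increasing.

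The model $\mathcal P$ consists of all pairs $P=(\gamma,G)$ such that:

- $G$ is a law of $X=(1,W^\top)^\top\in\mathbb R^p$ that is not carried by a proper linear subspace;
- $\gamma$ is admissible at $G$-almost every $x$.

The response is

$$Y=X^\top\gamma(U),\qquad U\sim\mathrm{Unif}(0,1)\text{ independent of }X. \tag{2.1}$$

We observe independent labeled pairs $(X_i,Y_i)$, $i\le n$, and further independent covariates $X_{n+1},\dots,X_M$ from $G$, where $M=n+N$.

### 2.2 The target parameter

For a fixed unit vector $e$, the target is

$$\theta(\gamma)=e^\top\beta_\tau(\gamma),\qquad \beta_\tau(\gamma)=\int_0^1\gamma(u)J_\tau(u)\,du.$$

We call $\theta$ a *slope* if the first coordinate of $e$ is zero.

Fix $\delta\in(0,1/2)$. A statistic $\hat\theta$ is a *valid upper bound* if $P\{\theta(\gamma)\le\hat\theta\}\ge1-\delta$ for every $P\in\mathcal P$. For $P_0=(\gamma_0,G)$ and $\theta_0=\theta(\gamma_0)$, define

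$$R_{n,N}(P_0)=\inf_{\hat\theta\text{ valid}}\ \inf\{t:P_0(\hat\theta-\theta_0\le t)\ge1/2\}. \tag{2.2}$$

This is the smallest median excess length at $P_0$, a criterion of the kind used by Pratt (1961) and Armstrong and Kolesár (2018). The infimum includes procedures designed for $P_0$, so our lower bounds apply to those as well.

### 2.3 Inference method

For $t\in(0,1)$ and $g\in\mathbb R^p$, put

$$D_t(g)=\sup_{\nu\in\mathbb R^p}\Big|\sum_{i=1}^n\mathbf 1\{X_i^\top\nu\ge0\}\big(\mathbf 1\{Y_i\le X_i^\top g\}-t\big)\Big|.$$

Choose $t_1,\dots,t_q$ so that $b(t_1),\dots,b(t_q)$ are linearly independent. Let $\mathcal C$ be the set of $\gamma\in\mathcal B^p$ such that:

1. $\gamma$ is admissible at $X_1,\dots,X_M$;
2. $D_t(\gamma(t))\le A\sqrt n$ for $t\in\{t_1,\dots,t_q\}$;
3. $D_t(\gamma(t))\le Am^{3/4}$ for $t\in\{m/n,1-m/n\}$ and all $m\in\{1,2,4,\dots\}$ below $n$.

The unlabeled data enter only through the first requirement. Inverting sign tests follows Chernozhukov et al. (2009); see Dümbgen and Lüthi (2022) for their use under a shape constraint.

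**Proposition 2.1.** There is $A=A(p,q,\delta)$ such that $P(\gamma\in\mathcal C)\ge1-\delta$ for all $n$, $N$ and $P=(\gamma,G)\in\mathcal P$.

Hence $\sup_{\mathcal C}\theta$ is a valid upper bound, with $\sup\emptyset=-\infty$. Likewise $[\inf_{\mathcal C}\theta,\sup_{\mathcal C}\theta]$ is a valid interval.

## 3. Large sample properties

### 3.1 Optimal rates for smooth bounded bases

We use the following conditions.

**C1:** The basis has a Lipschitz derivative on $[0,1]$, and $\mathcal B$ contains $1,u,u^2$.

**C2:** The normalized covariate $Z=X/[X^\top\{\gamma_0(1)-\gamma_0(0)\}]$ satisfies $E\|Z\|^2<\infty$. For some $\kappa>0$, almost surely $Z^\top\gamma_0'(u)\ge\kappa$ for all $u$.

**Remark 3.1.** C1 covers splines of degree at least two. It also covers the cubic polynomials used by Jiang, Yu and Wang (2025), with the constant term included. The last part of C2 bounds the conditional density after its support is rescaled to unit length.

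For $\pi\ge0$, define the modulus

$$\omega_n(\pi)=\sup\Big\{e^\top v:\ \|v\|\le n^{-1/2},\ \|d\|\le n^{-1},\ P_0\big(|Z^\top v|>1+Z^\top d\big)\le\pi\Big\}, \tag{3.1}$$

where $v$ and $d$ range over $\mathbb R^p$.

**Theorem 3.1.** Assume C1 and C2. There are $c,C>0$, independent of $n$ and $N$, such that for all large $n$ and all $0\le N\le\infty$,

$$c\{n^{-1}+\omega_n(c/M)\}\le R_{n,N}(P_0)\le C\{n^{-1}+\omega_n(C/M)\}. \tag{3.2}$$

Moreover, for every $\eta>0$ there is $C_\eta$ such that, for all large $n$ and all $N$, with $P_0$-probability at least $1-\eta$,

$$\sup_{\gamma\in\mathcal C}|\theta(\gamma)-\theta_0|\le C_\eta\{n^{-1}+\omega_n(C_\eta/M)\}. \tag{3.3}$$

The labels locate the boundary planes $x^\top\gamma(0)$ and $x^\top\gamma(1)$ at rate $n^{-1}$, as is usual in nonregular regression (Smith, 1994; Chernozhukov and Hong, 2004). This alone does not improve the rate for $\beta_\tau$. However, the extremile plane must lie between the two boundary planes at every unlabeled point. The modulus measures how far it can still move.

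**Corollary 3.1.** Assume C1 and C2. Then $cn^{-1}\le R_{n,N}(P_0)\le Cn^{-1/2}$ for all large $n$ and all $N$. The order is exactly $n^{-1/2}$ if $N=O(n)$, if $Z$ is bounded, or if $e^\top\gamma_0(u)$ is not constant in $u$.

### 3.2 Exact constants for regular bases

**C3:** Under $P_0$, $Y=W^\top\vartheta+Q(U)$, where $Q'$ is continuous and positive on $(0,1)$. Also $E\|W\|^2<\infty$, and $\theta$ is a slope.

For a function $g$, set

$$I(g)=\int_0^1\{(g/Q')'(u)\}^2du$$

if $g/Q'$ extends to an absolutely continuous function on $[0,1]$ that vanishes at both ends. Otherwise set $I(g)=\infty$.

**C4:** For every $g\in\mathcal B$, the ratio $g'/Q'$ is bounded. If $I(g)<\infty$, the laws with quantile functions $Q+tg$ are differentiable in quadratic mean at $t=0$, with Fisher information $I(g)$.

**C5:** For some $a>2$ and $c_1,c_2>0$, we have $c_1t^{-a}\le P_0(\nu^\top W>t)\le c_2t^{-a}$ for all unit vectors $\nu$ and all $t\ge1$.

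**Remark 3.2.** C4 holds for $\mathcal B=\mathrm{span}(1,Q)$ with normal or Student errors. It also holds for polynomial bases when $Q'>0$ on $[0,1]$. C5 holds for multivariate $t_a$ covariates. Under C5, the location form in C3 is automatic: $X^\top\{\gamma_0(u')-\gamma_0(u)\}$ can be almost surely positive only if its slope part vanishes. Validity is still required over all of $\mathcal P$, including heteroscedastic laws.

Put $\Sigma=E(XX^\top)$, $z=\Phi^{-1}(1-\delta)$, and

$$V=\sup\Big\{\Big(\int gJ_\tau\Big)^2:g\in\mathcal B,\ I(g)\le1\Big\},\qquad V_0=1/I(1)\le V.$$

**Theorem 3.2.** Assume C3 and C4, and let $n\to\infty$ with $N=N_n$ finite.

(i) If $M\,P_0(\|W\|>t\sqrt n)\to0$ for every $t>0$, then

$$\sqrt n\,R_{n,N}(P_0)\to z\,(V\,e^\top\Sigma^{-1}e)^{1/2}.$$

(ii) If $M\inf_{\|\nu\|=1}P_0(\nu^\top W>t\sqrt n)\to\infty$ for every $t>0$, then

$$\sqrt n\,R_{n,N}(P_0)\to z\,(V_0\,e^\top\Sigma^{-1}e)^{1/2}.$$

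Case (i) includes $N=0$. Under C5, the two cases are $N/n^{a/2}\to0$ and $N/n^{a/2}\to\infty$. When $I(1)<\infty$, the limit in (ii) is the information bound for a location regression with a known error law. The procedures that approach these constants are tuned to $Q$, but are valid over all of $\mathcal P$.

### 3.3 Optimal rates without a basis

Define $\mathcal P_B$ like $\mathcal P$, but let $\gamma$ be any continuous function on $(0,1)$ with $\int_0^1\|\gamma\|\le B$. This is a uniform version of the first moment condition under which extremiles exist.

**Theorem 3.3.** Define $R_{n,N}$ with $\mathcal P_B$ in place of $\mathcal P$. Assume C3, C5, $I(1)<\infty$ and $\int\|\gamma_0\|<B$. Then, for large $n$ and uniformly in finite $N$,

$$R_{n,N}(P_0)\asymp n^{-1/2}+(n+N)^{-1/a}.$$

Until $n+N$ reaches order $n^{a/2}$, an unlabeled observation is therefore as valuable as a labeled one, up to constants.

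### 3.4 Comparison of supervised and semi-supervised inference

**Corollary 3.2.** Assume C1, C2 and C5, and let $\theta$ be a slope. In the model $\mathcal P$, for large $n$ and uniformly in $N$,

$$R_{n,N}(P_0)\asymp n^{-1}+\min\{n^{-1/2},(n+N)^{-1/a}\}. \tag{3.4}$$

The following table collects the results for a slope under C5 and the respective assumptions.

| | $N\le n$ | $n\le N\ll n^{a/2}$ | $n^{a/2}\ll N\le n^a$ | $N\ge n^a$ |
|---|---|---|---|---|
| Rate, smooth bounded basis | $n^{-1/2}$ | $n^{-1/2}$ | $N^{-1/a}$ | $n^{-1}$ |
| Variance factor, regular basis | $V$ | $V$ | $V_0$ | $V_0$ |
| Rate, no basis | $n^{-1/a}$ | $N^{-1/a}$ | $n^{-1/2}$ | $n^{-1/2}$ |

A point estimator can be superefficient at a fixed $P_0$, so for estimation we make a minimax comparison. Take $p=3$ and $e=(0,0,1)^\top$. Under $G_s$, let $W$ be uniform on $[-1,1]^2$ with probability $1-n^{-2}$, and equal to each of $\pm(ns,n)$ with probability $n^{-2}/2$. Put

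$$\mathcal Q_n=\{(\gamma,G_s)\in\mathcal P:\ 0\le s\le n^{-1/2},\ \sup_u\|\gamma(u)\|\le2\}.$$

These designs have uniformly bounded second moments. Admissibility is the only link between $\gamma$ and $G_s$.

**Proposition 3.1.** Assume C1.

(i) There is $c>0$ such that, for all large $n$, every estimator based on the labeled data satisfies $\sup_{\mathcal Q_n}P(|\hat\theta-\theta|\ge cn^{-1/2})\ge1/3$.

(ii) If $N/n^2\to\infty$, then for every $\eta>0$ there are a constant $C$ and estimators with $\sup_{\mathcal Q_n}P(|\hat\theta-\theta|>C/n)\le\eta$ for all large $n$.

Since the class depends on $n$, this is a non-uniform improvement in the terminology of Göpfert et al. (2019).

## 4. Examples

### 4.1 Example 1: bounded covariates

Assume C1. Let $P(W\le t)=t^a$ on $(0,1]$ with $a>2$, let $Y=WU$, and take $e=(1,0)^\top$. Then $Z=(1/W,1)^\top$ and C2 holds.

The inequality $|Z^\top v|\le1+Z^\top d$ implies $|v_1|\le n^{-1}+3W$, so $\omega_n(\pi)\le n^{-1}+3\pi^{1/a}$. The choice $v=te$, $d=0$ violates it only when $W<t$, so $\omega_n(\pi)\ge\min(n^{-1/2},\pi^{1/a})$. Thus (3.4) holds for the intercept, although $X$ and $Y$ are bounded.

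### 4.2 Example 2: intermediate exponents

Assume C1. Let $X=(1,T,|T|^k)^\top$, where $T$ is standard normal and $1<k\le2$. Let $Y=U$ and $e=(0,1,0)^\top$, so that $Z=X$.

Adding the constraints at $T=\pm n^{1/k}$ gives $\omega_n(0)\le3n^{-1/k}$. Conversely, $v=n^{-1/k}e$ and $d=(0,0,n^{-1})^\top$ are feasible, because $x\le1+x^k$ for $x\ge0$. Hence

$$R_{n,\infty}(P_0)\asymp n^{-1/k}.$$

Together with Corollary 3.2, this shows that every exponent in $[1/2,1]$ occurs with unlimited unlabeled data.

### 4.3 Example 3: normal errors

Take $\mathcal B=\mathrm{span}(1,\Phi^{-1})$ and $Q=\Phi^{-1}$, and assume C5. Then $I(c+c'Q)=c^2+2c'^2$. If $\xi_\tau$ is the standard normal extremile,

$$V=1+\xi_\tau^2/2,\qquad V_0=1.$$

At $\tau=2^{-1/10}\approx0.93$, $\xi_\tau\approx1.54$ is the expected maximum of ten normal variables, and $V/V_0\approx2.18$. The ratio tends to infinity as $\tau\to1$.

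## 5. Conclusion

Linearity at all quantile levels ties the coefficients to the support of the covariates. Unlabeled data can therefore improve correctly specified linear extremile regression, and the results above show by how much. Under C1 and C2, a gain in rate requires $N/n$ to be unbounded, an unbounded normalized covariate, and a contrast that is constant across levels.

We have not determined the exact constant when $N\asymp n^{a/2}$, and we make no claim about the cost of computing $\mathcal C$.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. Write $\Delta=\gamma-\gamma_0$ and $D_t^0=D_t(\gamma_0(t))$.

Let $\mathcal S$ be the class of halfspaces $\{x:x^\top\nu\ge0\}$. We use the Vapnik–Chervonenkis bound (van der Vaart, 1998, Chapter 19)

$$E\sup_{S\in\mathcal S}\Big|\sum_{i\le m}\{\mathbf 1_S(X_i)-G(S)\}\Big|\le C\sqrt{pm}. \tag{A.1}$$

The lower bounds use two elementary facts.

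- Suppose $P_1=(\gamma_1,G_1)$ is in the model, and the laws of the data under $P_0$ and $P_1$ are at total variation distance less than $1/2-\delta$. Then every valid bound has $P_0\{\hat\theta\ge\theta(\gamma_1)\}>1/2$, so
$$R_{n,N}(P_0)\ge\theta(\gamma_1)-\theta_0. \tag{A.2}$$
- Conditioning $G$ on a set of probability $1-\pi$ changes the law of the data by at most $M\pi$, read as zero if $\pi=0$. For small $\pi$, the conditioned design is still not carried by a proper subspace, by (A.4) below.

**Proof of Proposition 2.1.** Let $\gamma_0$ be the true function. It is almost surely admissible at every $X_i$. Hence $\mathbf 1\{Y_i\le X_i^\top\gamma_0(t)\}$ equals $\zeta_i=\mathbf 1\{U_i\le t\}$, which is independent of $X_i$. With $f_S=\mathbf 1_S-G(S)$,

$$\sum_i\mathbf 1_S(X_i)(\zeta_i-t)=\sum_i\zeta_if_S(X_i)-t\sum_if_S(X_i)+G(S)\sum_i(\zeta_i-t).$$

Apply (A.1) conditionally on the $\zeta_i$, and argue with $1-\zeta_i$ when $t>1/2$. This gives

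$$ED_t^0\le C_p\sqrt{n\min(t,1-t)}. \tag{A.3}$$

By Markov's inequality, the probability that some test fails is at most $C_p(q+2\sum_{j\ge0}2^{-j/4})/A$. Choose $A$ to make this at most $\delta$. ∎

For the next lemma, let $\sigma$ satisfy $X^\top\sigma>0$ almost surely, and put $Z=X/X^\top\sigma$. No proper subspace carries $Z$. By compactness of the sphere and Fatou's lemma, there is $\kappa_1>0$ with

$$P_0(|Z^\top\nu|\ge\kappa_1)\ge2\kappa_1\quad\text{for all unit vectors }\nu. \tag{A.4}$$

**Lemma A.1.**

(a) If almost surely $Z^\top\gamma_0'\le K$ on a fixed neighborhood of $t$, then

$$\sup\{\|g-\gamma_0(t)\|:D_t(g)\le A\sqrt n\}=O_p(n^{-1/2}).$$

(b) Under C1, uniformly over $\gamma\in\mathcal C$,

$$\sup_u\|\Delta(u)\|=O_p(n^{-1/2}),\qquad\|\Delta(0)\|+\|\Delta(1)\|=O_p(n^{-1}).$$

The bounds in (b) are uniform in $N$. They depend on $P_0$ only through $\kappa_1$, taken with $\sigma=\gamma_0(1)-\gamma_0(0)$.

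*Proof.* By (A.1), with probability tending to one, every $S\in\mathcal S$ with $G(S)\ge\kappa_1$ contains at least $\kappa_1n/2$ labeled points. Work on this event.

Suppose $Z^\top\gamma_0'\le K$ on $[t-s,t+s]\subset(0,1)$, and let $\|g-\gamma_0(t)\|\ge Ks/\kappa_1$. Let $\nu$ be the direction of $g-\gamma_0(t)$. By (A.4), one of the halfspaces $S_\pm=\{x:\pm x^\top\nu\ge\kappa_1x^\top\sigma\}$ has probability at least $\kappa_1$.

On $S_+$ we have $X^\top g\ge X^\top\gamma_0(t+s)$. On $S_-$ we have $X^\top g\le X^\top\gamma_0(t-s)$. Summing over the relevant halfspace gives

$$D_t(g)\ge\kappa_1ns/2-D^0_{t-s}-D^0_{t+s}. \tag{A.5}$$

Taking $s=L/\sqrt n$ with $L$ large and using (A.3) proves (a).

For (b), the function $u\mapsto Z^\top\{\gamma_0(u)-\gamma_0(0)\}$ belongs to $\mathcal B$ and takes values in $[0,1]$. By equivalence of norms on $\mathcal B$, there is $K=K(b)$ such that

$$Z^\top\gamma_0'\text{ is bounded by }K\text{ and is }K\text{-Lipschitz}. \tag{A.6}$$

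Part (a) at $t_1,\dots,t_q$ shows that $\Delta$ and $\Delta'$ are uniformly $O_p(n^{-1/2})$.

Now take $t=m/n$ and $s=m/(2n)$, where $m$ is a fixed power of two. The right side of (A.5) is $\kappa_1m/4$ minus a nonnegative variable with mean at most $2C_p\sqrt m$. For large $m$, it exceeds $Am^{3/4}$ with probability as close to one as desired. On that event, every $\gamma\in\mathcal C$ has $\|\Delta(m/n)\|\le Km/(2\kappa_1n)$. The bound on $\Delta'$ transfers this to $\Delta(0)$. The other endpoint is treated in the same way. ∎

The next lemma is due to Calafiore and Campi (2005). It avoids the logarithm that a uniform empirical process bound would introduce.

**Lemma A.2.** Let $K_0\subset\mathbb R^k$ be compact and convex, and let $K_1,K_2,\dots$ be i.i.d. closed convex sets. Suppose all these sets contain the origin. Let $w_M$ be the least-norm maximizer of a fixed linear function on $K_0\cap\dots\cap K_M$. Then $P(w_M\notin K_{M+1})\le k/(M+1)$.

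*Proof.* The points of $K_0$ that are strictly better than $w_{M+1}$, first by objective and then by norm, form a convex set $K'$. It misses $K_1\cap\dots\cap K_{M+1}$. The latter sets have a common point, so by Helly's theorem $K'$ already misses the intersection of at most $k$ of them. Deleting any other constraint leaves the solution unchanged. If $w_M\notin K_{M+1}$, deleting the last constraint changes it. Exchangeability gives the bound. ∎

**Lemma A.3.** Let $Q_0(1)-Q_0(0)=1$, with $Q_0'$ being $K$-Lipschitz. Let $Q_1(u)=Q_0(u)+a_0+a_1u+a_2u(1-u)$, and suppose $Q_0',Q_1'\ge\kappa>0$. The corresponding densities satisfy

$$\int(\sqrt{f_0}-\sqrt{f_1})^2\le C(\kappa,K)\,(|a_0|+|a_1|+a_2^2).$$

*Proof.* Put $s=|a_0|+|a_1|+|a_2|$. The left side is at most two, so we may assume $s\le1$. The supports differ on a set of length at most $2|a_0|+|a_1|$, and both densities are at most $1/\kappa$.

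At a common point $y=Q_0(u_0)=Q_1(u_1)$, we have

$$\kappa|u_0-u_1|\le|Q_1(u_1)-Q_0(u_1)|\le s.$$

Hence $|Q_0'(u_0)-Q_1'(u_1)|\le Cs$, and so $|\sqrt{f_0(y)}-\sqrt{f_1(y)}|\le Cs$. The common support has length at most one, and the claim follows. ∎

**Proof of Theorem 3.1.**

*Upper bound.* For $\gamma\in\mathcal C$, put

$$v=\beta_\tau(\gamma)-\beta_\tau(\gamma_0)-\tfrac12\{\Delta(0)+\Delta(1)\},\qquad d=\tfrac12\{\Delta(1)-\Delta(0)\}.$$

Admissibility gives $X_i^\top\gamma(0)\le X_i^\top\beta_\tau(\gamma)\le X_i^\top\gamma(1)$, and the same holds for $\gamma_0$. Subtracting and normalizing,

$$Z_i^\top\Delta(0)-1\le Z_i^\top\{\beta_\tau(\gamma)-\beta_\tau(\gamma_0)\}\le Z_i^\top\Delta(1)+1.$$

Equivalently, $(v,d)$ belongs to

$$K_i=\{(v,d):|Z_i^\top v|\le1+Z_i^\top d\}\quad\text{for every }i\le M.$$

These sets are convex, contain the origin, and are symmetric in $v$.

Let $K_0=\{\|v\|\le n^{-1/2},\|d\|\le n^{-1}\}$. By Lemma A.1(b), there is $L\ge1$ such that, with probability at least $1-\eta/2$, every $\gamma\in\mathcal C$ satisfies

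$$(\pm v,d)/L\in K_0\cap\dots\cap K_M,\qquad|\theta(\gamma)-\theta_0|\le|e^\top v|+L/n.$$

Maximize $e^\top v$ over this intersection. By Lemma A.2 and Markov's inequality, with probability at least $1-\eta/2$, the least-norm maximizer violates a fresh constraint with conditional probability at most $4p/(\eta M)$. The maximum is then at most $\omega_n\{4p/(\eta M)\}$.

If $M=\infty$, the $Z_i$ are almost surely dense in their support, so the maximum is at most $\omega_n(0)$. This proves (3.3). With Proposition 2.1, it also proves the upper bound in (3.2).

*Lower bound.* Fix a small $\epsilon\in(0,\kappa/2)$. Choose $(v,d)$ feasible in (3.1) for $\pi=\epsilon/M$, with $e^\top v\ge\omega_n(\pi)/2$. Let $G_1$ be $G$ conditioned on $\{|Z^\top v|\le1+Z^\top d\}$, and put

$$\gamma_1(u)=\gamma_0(u)+\epsilon\{u(1-u)v+ud+2e/n\}.$$

By C1, $\gamma_1\in\mathcal B^p$. Under $G_1$,

$$Z^\top\gamma_1'\ge\kappa+\epsilon(Z^\top d-|Z^\top v|)\ge\kappa/2,$$

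so $(\gamma_1,G_1)\in\mathcal P$.

Given $X$, apply Lemma A.3 to $Z^\top\gamma_0$ and $Z^\top\gamma_1$, using (A.6). Since $G_1\le2G$, the squared Hellinger distance between the data under $(\gamma_0,G_1)$ and $(\gamma_1,G_1)$ is at most

$$Cn\,E\{\epsilon|Z^\top e|/n+\epsilon|Z^\top d|+\epsilon^2(Z^\top v)^2\}\le C\epsilon.$$

The total variation distance from $P_0$ is thus at most $\epsilon+\sqrt{C\epsilon}$, which is below $1/2-\delta$ for small $\epsilon$. With $j_\tau=\int u(1-u)J_\tau(u)\,du>0$,

$$\theta(\gamma_1)-\theta_0\ge\epsilon(j_\tau e^\top v+n^{-1}).$$

Now apply (A.2). ∎

**Proof of Corollary 3.1.** The first claim follows from $0\le\omega_n\le n^{-1/2}$.

If $N=O(n)$, then $M\,P_0(\|Z\|>\sqrt n)\to0$ by C2. Thus $v=e/\sqrt n$, $d=0$ is feasible for $\pi=c/M$ and large $n$.

Next, suppose $Z^\top w$ is bounded for some $w$ with $e^\top w\ne0$. Then $v=\pm w/(\|w\|\sqrt n)$, $d=0$ is feasible for $\pi=0$ and large $n$. When $Z$ is bounded, take $w=e$. When $e^\top\gamma_0$ is not constant, take $w=\gamma_0(u)-\gamma_0(0)$ for a suitable $u$, since then $0\le Z^\top w\le1$. ∎

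**Proof of Corollary 3.2.** By Remark 3.2, $Z=X/s_0$ for a constant $s_0>0$. Taking $v=te$ and $d=0$, C5 gives $\omega_n(\pi)\ge c\min(n^{-1/2},\pi^{1/a})$.

Conversely, let $(v,d)$ be feasible, and use the subscript $W$ for slope parts. One of the vectors $w=\pm v-d$ has $\|w_W\|\ge\|v_W\|$, and $\|w\|\le s_0$ for large $n$. The constraint fails whenever $W^\top w_W>2s_0$. By C5, $\pi\ge c\|v_W\|^a$.

Thus $\omega_n(\pi)\asymp\min(n^{-1/2},\pi^{1/a})$, and Theorem 3.1 applies. ∎

**Lemma A.4.** Put $r_M=\sup\{\|w\|:W_i^\top w\le1\text{ for all }i\le M\}$ and $\pi(t)=\inf_{\|\nu\|=1}P_0(\nu^\top W>t)$. For $t>\sqrt p$,

$$P_0(r_M>\sqrt p/t)\le2p^2/\{M\pi(t)\}.$$

Suppose $r_M<\infty$, $\theta$ is a slope, and $\gamma$ is admissible at $X_1,\dots,X_M$. If $\gamma^{(1)}$ is its first coordinate, then

$$|\theta(\gamma)-e^\top\gamma(u)|\le r_M\int_0^1|\gamma^{(1)}(u')-\gamma^{(1)}(u)|J_\tau(u')\,du'. \tag{A.7}$$

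*Proof.* Maximize each signed coordinate of $w$ subject to $\|w\|\le1$ and the $M$ constraints. If a maximum exceeds $1/t$, its maximizer violates a fresh constraint with probability at least $\pi(t)$. Lemma A.2, Markov's inequality and a union bound show that this happens with probability at most $2p^2/\{M\pi(t)\}$.

Otherwise, all feasible points in the unit ball have norm at most $\sqrt p/t<1$. By convexity, there are no other feasible points.

For $u<u'$, write $\gamma(u')-\gamma(u)=(s,w^\top)^\top$. Admissibility gives $-W_i^\top w\le|s|$ for all $i$, so $\|w\|\le r_M|s|$. Integration gives (A.7). ∎

**Proof of Theorem 3.2.** In case (i), let $(\mathcal B_*,V_*)=(\mathcal B,V)$. In case (ii), let $\mathcal B_*$ be the constants and $V_*=V_0$. In both cases,

$$V_*=\sup\Big\{\Big(\int gJ_\tau\Big)^2:g\in\mathcal B_*,\ I(g)\le1\Big\}.$$

Put $s^2=e^\top\Sigma^{-1}e$.

*Lower bound.* Since $R_{n,N}\ge0$, we may assume $V_*>0$. Choose $g\in\mathcal B_*$ with $I(g)=1$ and $\int gJ_\tau=\sqrt{V_*}$. For $0<h<z$, put

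$$\gamma_1=\gamma_0+hn^{-1/2}s^{-1}\Sigma^{-1}e\,g,$$

so that $\theta(\gamma_1)-\theta_0=hs\sqrt{V_*/n}$.

In case (ii), $\gamma_1$ is admissible everywhere, and we take $G_1=G$. In case (i), choose $\epsilon_n\to0$ slowly enough that $M\,P_0(\|W\|>\epsilon_n\sqrt n)\to0$. Let $G_1$ be $G$ conditioned on $\|W\|\le\epsilon_n\sqrt n$. Since $g'/Q'$ is bounded, $(\gamma_1,G_1)\in\mathcal P$ for large $n$. The conditioning changes the law of the data by $o(1)$.

Given $X_i$, the error has quantile function $Q+h_ig$ under $\gamma_1$, where $h_i=hn^{-1/2}s^{-1}X_i^\top\Sigma^{-1}e$. In probability, $\max_{i\le n}|h_i|\to0$ and $\sum_{i\le n}h_i^2\to h^2$. By C4 and the usual quadratic mean expansion (van der Vaart, 1998, Chapter 7), the log likelihood ratio converges under $(\gamma_0,G_1)$ to $N(-h^2/2,h^2)$.

For a valid bound, the event $\{\hat\theta<\theta(\gamma_1)\}$ has probability at most $\delta$ under $(\gamma_1,G_1)$. By the Neyman–Pearson lemma, its $P_0$-probability is at most $\Phi(h-z)+o(1)$, which is eventually below $1/2$. Letting $h\uparrow z$ gives the lower bound.

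*Choice of weights.* This step is a version of the optimal linear combination of quantiles (Parzen, 1979). For finitely many distinct levels $u_j$ and weights $\lambda_j$, put

$$\psi(u)=\sum_j\lambda_jQ'(u_j)(\mathbf 1\{u\le u_j\}-u_j).$$

Let $\ell_g$ be the piecewise linear function equal to $g/Q'$ at the $u_j$ and to zero at $0$ and $1$. Then $\sum_j\lambda_jg(u_j)=\int\psi\,\ell_g'$.

As the weights vary, $\psi$ ranges over all centered step functions with these jump points. The supremum of the last sum over $\|\psi\|_2\le1$ is therefore $\|\ell_g'\|_2$. By F. Riesz's characterization of functions with a square integrable derivative, the further supremum over all levels is $\sqrt{I(g)}$.

Now consider the functionals $g\mapsto\sum_j\lambda_jg(u_j)$ on $\mathcal B_*$ for which $\|\psi\|_2\le1$. They form a symmetric convex set that spans the dual space and has polar $\{I\le1\}$. By the bipolar theorem, for every $\epsilon>0$ we can choose levels and weights with

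$$\sum_j\lambda_jg(u_j)=\int gJ_\tau\quad\text{for all }g\in\mathcal B_*,\qquad\|\psi\|_2^2\le V_*+\epsilon. \tag{A.8}$$

*Upper bound.* Let $\hat\Sigma^+$ be the Moore–Penrose inverse of $n^{-1}\sum_{i\le n}X_iX_i^\top$, and set

$$T(\gamma)=n^{-1/2}\sum_{i\le n}e^\top\hat\Sigma^+X_i\sum_j\lambda_jQ'(u_j)\big[\mathbf 1\{Y_i\le X_i^\top\gamma(u_j)\}-u_j\big].$$

Under any law in $\mathcal P$, its value at the true function is $n^{-1/2}\sum_ie^\top\hat\Sigma^+X_i\psi(U_i)$. The conditional law of this variable given the covariates is known. For $\epsilon<\delta$, let $c_n$ be its $(1-\delta+\epsilon)$-quantile, and construct $\mathcal C$ with error probability $\epsilon$. Then

$$\hat\theta=\sup\{\theta(\gamma):\gamma\in\mathcal C,\ T(\gamma)\le c_n\}$$

is valid. Under $P_0$, the conditional Lindeberg theorem gives $T(\gamma_0)\Rightarrow N(0,s^2\|\psi\|_2^2)$, and $c_n\to s\|\psi\|_2\Phi^{-1}(1-\delta+\epsilon)$ in probability.

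Lemma A.1(a), with $Z=X$, shows that $\mathcal C$ lies within $O_p(n^{-1/2})$ of $\gamma_0$ in any norm on $\mathcal B^p$. For fixed $u$, uniformly over bounded $w$,

$$n^{-1/2}\sum_{i\le n}X_i\big[\mathbf 1\{Y_i\le X_i^\top(\gamma_0(u)+w/\sqrt n)\}-\mathbf 1\{U_i\le u\}\big]=\Sigma w/Q'(u)+o_p(1).$$

Indeed, the centered sum is $o_p(1)$ by asymptotic equicontinuity for a VC class with a square integrable envelope. The mean converges by dominated convergence, because the error distribution function is bounded and differentiable at $Q(u)$. Thus, uniformly on $\mathcal C$,

$$T(\gamma)=T(\gamma_0)+\sqrt n\sum_j\lambda_je^\top\Delta(u_j)+o_p(1).$$

In case (i), the sum equals $\theta(\gamma)-\theta_0$ by (A.8). In case (ii), Lemma A.4 gives $r_M=o_p(n^{-1/2})$. Since $\sum_j\lambda_j=1$, (A.7) shows that the sum equals $\theta(\gamma)-\theta_0+o_p(n^{-1/2})$, uniformly on $\mathcal C$. In either case,

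$$\sqrt n(\hat\theta-\theta_0)\le c_n-T(\gamma_0)+o_p(1).$$

Take medians and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.3.**

*Upper bound.* Consider all continuous $\gamma$ with $\int\|\gamma\|\le B$ that are admissible at $X_1,\dots,X_M$ and satisfy $D_{1/2}(\gamma(1/2))\le C_p\sqrt n/\delta$. By (A.3), the supremum of $\theta$ over this set is valid.

Lemmas A.1(a) and A.4 do not use the basis. The first gives $\gamma(1/2)-\gamma_0(1/2)=O_p(n^{-1/2})$, uniformly over the set. The second, with C5, gives $r_M=O_p(M^{-1/a})$. The integral in (A.7) at $u=1/2$ is at most $B\|J_\tau\|_\infty+\|\gamma(1/2)\|$. Since $e^\top\gamma_0(1/2)=\theta_0$, the upper bound follows.

*Lower bound.* A location family with finite Fisher information is differentiable in quadratic mean. The constant perturbation in the previous proof therefore gives $R_{n,N}\ge cn^{-1/2}$, whatever the value of $N$.

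For the other term, we use a tail perturbation in the manner of Bahadur and Savage (1956). Let $\tau\ge1/2$, write $e=(0,e_W^\top)^\top$, and fix a small $\epsilon>0$. Choose a continuous nondecreasing function $\ell$ that vanishes on $[0,1-\epsilon/n]$ and has integral one. Put

$$t=(2c_2M/\epsilon)^{1/a},\qquad\gamma_1=\gamma_0+\epsilon\,\ell\cdot(1,e_W^\top/t)^\top.$$

Let $G_1$ be $G$ conditioned on $|e_W^\top W|\le t$. Then $(\gamma_1,G_1)\in\mathcal P_B$ for small $\epsilon$ and large $n$.

The conditioning costs at most $\epsilon$ in total variation. Under the coupling (2.1), the responses agree unless some labeled $U_i$ exceeds $1-\epsilon/n$, which has probability at most $\epsilon$. Since $J_\tau\ge1/2$ near one, $\theta(\gamma_1)-\theta_0\ge\epsilon/(2t)$. Now apply (A.2).

For $\tau<1/2$, replace $\ell(u)$ by $-\ell(1-u)$ and $e_W$ by $-e_W$ in the definition of $\gamma_1$. ∎

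**Proof of Proposition 3.1.**

(i) Let $\phi(u)=u(1-u)$ and $\gamma_s=(u,\phi/2,-s\phi/2)^\top$, with $s\le1/2$. On the square, $x^\top\gamma_s'\ge1/4$. At the two atoms of $G_s$, $x^\top\gamma_s(u)=u$. Thus $(\gamma_s,G_s)\in\mathcal Q_n$ for $0\le s\le n^{-1/2}$.

Compare $s=0$ with $s=\epsilon n^{-1/2}$. An atom appears in the labeled sample with probability at most $1/n$. By Lemma A.3, the total variation distance is at most $1/n+C\epsilon$, which is at most $1/3$ for small $\epsilon$ and large $n$. The targets differ by $\epsilon j_\tau n^{-1/2}/2$. Under one of the two laws, the error is at least half this difference with probability at least $1/3$.

(ii) For every true $\gamma_0$ in the class, $0<X^\top\{\gamma_0(1)-\gamma_0(0)\}<7$ on the square. Hence (A.4) holds with a common $\kappa_1$, and Lemma A.1(b) is uniform over $\mathcal Q_n$.

With probability tending to one, both atoms are observed. Admissibility at them gives, for $\gamma_0$ and every $\gamma\in\mathcal C$,

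$$\big|s\{\gamma^{(2)}(u)-\gamma^{(2)}(0)\}+\gamma^{(3)}(u)-\gamma^{(3)}(0)\big|\le\{\gamma^{(1)}(u)-\gamma^{(1)}(0)\}/n=O_p(n^{-1}).$$

Subtracting, and using Lemma A.1(b) and $s\le n^{-1/2}$,

$$\sup_u|\Delta^{(3)}(u)|\le|\Delta^{(3)}(0)|+2s\sup_u|\Delta^{(2)}(u)|+O_p(n^{-1})=O_p(n^{-1}).$$

Construct $\mathcal C$ with error probability $\eta/2$, so that it is nonempty with probability at least $1-\eta/2$. The estimator $\sup_{\mathcal C}\theta$ then has the stated property. ∎
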